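# SPLITTING AND STOPPING: ALLOCATION AMONG SIMULATION TIME STEPS WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

Consider estimating the expected sum of $m$ sequentially simulated, square-integrable cashflows, when each step has a fixed cost and simulated states can be copied for free. Early stopping lets the effort per step fall over time, and splitting lets it rise. This paper treats allocations that do both, any number of times. We construct a design with an exact variance formula. When the variance components in that formula are nonnegative, the optimal real-valued allocation comes from a convex hull with one point for each subset of the steps, and it takes $O(m^3)$ operations to find. The main result concerns all algorithms that learn about the model by simulating it, including adaptive and biased ones. Given bounds, nonincreasing in the horizon, on the influence of each step on later cashflows, the design is minimax to within a factor whose large-budget limit is at most $1/(2\ln^2 2)\approx1.0407$. This constant is also the exact worst-case gap between the minimax error and the convex hull value. The gain over both the best decreasing and the best increasing allocation can be of order $m$.

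(*Simulation, efficiency: splitting and early stopping. Statistics: minimax design. Inventory/production: power-of-two policies.*)

## 1. INTRODUCTION

The time steps of a simulation are seldom equally important. Glasserman and Staum (2003) showed how to exploit this when the important steps come first: stop some paths early, in numbers determined by a convex hull. In their formulation, the number of paths can only decrease with time.

Many problems have important steps scattered through the horizon. A security with digital coupons is very sensitive to the last few steps before each coupon date. One would like to multiply the paths before each date and cut them back afterward. The difficulty is that each cut discards some of the randomness generated earlier, which may still affect later cashflows. The variance then depends on the genealogy of the paths as well as on their number. This raises two questions. What is the best genealogy? And could an entirely different algorithm do much better with the same budget?

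In §2 we give a rule for splitting and stopping under which the variance is exactly

$$\sum_{k\le l}\frac{v_{kl}}{\min(n_k,\ldots,n_l)}.$$

Here $n_k$ is the number of times step $k$ is simulated, and $v_{kl}$ is the variance that enters at step $k$ and is paid out at step $l$. Section 3 minimizes this expression. Section 4 contains the main result. Over a class of problems defined by nonincreasing influence bounds, and for large budgets, no simulation algorithm improves on the worst-case error of the rule by more than a factor of $1.0407$. The competing algorithm may use regression, choose its own random numbers, and decide from the data where to split and stop.

The two monotone cases have been studied separately. Decreasing allocations are optimized by Glasserman and Staum (2003), Rhee and Glynn (2015), Cui et al. (2020), and Poiani et al. (2023a, b). Increasing allocations for a terminal payoff appear in Giles and Haji-Ali (2024), in Gupta and Juneja (2026), and in Kahalé (2020), who also obtains a convex hull solution.

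Combining splitting with killing is itself an old idea. Webber et al. (2020) find the optimal steady-state variance within the weighted ensemble family, using the solution of a Poisson equation. Rath et al. (2022) optimize splitting with Russian roulette. Our rule is closest to RESTART (Villén-Altamirano and Villén-Altamirano 1994), in which extra copies of a path end on leaving the region where they were created. To our knowledge, the variance formula above and the comparison with all algorithms are new.

Section 5 returns to the fictitious cashflows of Glasserman and Staum, §6 gives examples, and §7 concludes. Proofs are in Appendix A and algorithms are in Appendix B.

## 2. THE SPLITTING AND STOPPING PROBLEM

Let $U_1,\ldots,U_m$ be independent and uniform on $(0,1)$, with $U_k$ encoding all random inputs to step $k$. A *problem* is a sequence of square-integrable cashflows $X_k=g_k(U_1,\ldots,U_k)$. We estimate the mean $\mu$ of $X=\sum_kX_k$, and we assume $\sigma^2=\mathbf{Var}[X]>0$. Simulating step $k$ from any stored history costs $c_k>0$. A complete path costs $C_m=\sum_kc_k$, and the budget is $C$.

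A *forest* has $n_k$ nodes at step $k$, and each node at a step $k>1$ has a parent at step $k-1$. Its *allocation* is $\mathbf n=(n_1,\ldots,n_m)$ and its cost is $\mathbf c\cdot\mathbf n$. Each node $x$ receives an independent uniform variable. Its cashflow $X(x)$ is computed from its own variable and those of its ancestors. If fixed weights $w_x$ sum to one at every step, then

$$\hat\mu=\sum_xw_xX(x)$$

is unbiased. For a node $x$ at step $k\le l$, let $W_l(x)$ be the total weight of its descendants at step $l$, counting $x$ as its own descendant.

Let $\mathcal F_k$ be generated by $U_1,\ldots,U_k$. For $k\le l$, define

$$D_{kl}=\mathbf E[X_l\mid\mathcal F_k]-\mathbf E[X_l\mid\mathcal F_{k-1}],\qquad R_{kl}=\mathbf E\Big[\Big(\sum_{j\ge l}D_{kj}\Big)^2\Big].$$

The *influence* $R_{kl}$ is the variance that step $k$ contributes to the sum of the cashflows from step $l$ onward. It is a version of Wu's (2005) predictive dependence measure. With $R_{k,m+1}=0$, the *variance components* are

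$$v_{kl}=R_{kl}-R_{k,l+1}=\mathbf E[D_{kl}^2]+2\sum_{j>l}\mathbf E[D_{kl}D_{kj}].\tag{1}$$

They sum to $\sigma^2$, and $\sum_{k\le l}v_{kl}$ is the component $v_l$ of Glasserman and Staum.

Call a problem *positively dependent* if every $\mathbf E[D_{kl}D_{kj}]$ is nonnegative. Then every $v_{kl}$ is nonnegative too. By Harris's inequality, applied conditionally on $\mathcal F_{k-1}$, this holds whenever the cashflows are nondecreasing functions of independent real inputs.

We now define the design. Suppose $n_k=N2^{h_k}$ for integers $N\ge1$ and $h_k\ge0$.

1. The nodes at step $k$ are the points of the grid $G_k=\{0,1/n_k,\ldots,(n_k-1)/n_k\}$.
2. The parent of $x\in G_k$ is the largest point of $G_{k-1}$ not exceeding $x$.
3. Each node at step $k$ has weight $1/n_k$.

We call this the *stack forest*, because the copies made last are stopped first. Mechanically, it is systematic resampling (Kitagawa 1996) with equal weights, no random offset, and the paths kept in genealogical order. The estimator averages $N$ independent replicates, so the usual confidence intervals apply.

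EXAMPLE. Let $\mathbf n=(2,4,2,1)$. Two paths start, and each splits in two. One member of each pair continues to step 3, so both draws from step 1 are still represented there. Had the two survivors come from the same pair, one of those draws would have been lost.

Write $n_{kl}=\min(n_k,\ldots,n_l)$.

LEMMA 1. *In any forest, at most $n_{kl}$ nodes at step $k$ have a descendant at step $l$, and*

$$\mathbf{Var}[\hat\mu]=\sum_k\ \sum_{x\text{ at step }k}\mathbf E\Big[\Big(\sum_{l\ge k}W_l(x)D_{kl}\Big)^2\Big].\tag{2}$$

*For the stack forest this variance equals*

$$\Phi(\mathbf n)=\sum_{k\le l}\frac{v_{kl}}{n_{kl}}=\sum_k\frac{R_{kk}}{n_k}+\sum_{k<l}R_{kl}\Big(\frac1{n_{kl}}-\frac1{n_{k,l-1}}\Big).\tag{3}$$

For decreasing $\mathbf n$, formula (3) becomes $\sum_lv_l/n_l$, the objective of Glasserman and Staum. For increasing $\mathbf n$, it becomes the familiar splitting variance $\sum_kR_{kk}/n_k$.

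The formula makes sense for any positive real $\mathbf n$. Since $\Phi$ is homogeneous of degree $-1$, its infimum subject to $\mathbf c\cdot\mathbf n\le C$ is $\Gamma/C$, where

$$\Gamma=\inf_{\mathbf n>0}\,(\mathbf c\cdot\mathbf n)\,\Phi(\mathbf n).\tag{4}$$

## 3. SOLUTION OF THE ALLOCATION PROBLEM

Write $[k,l]=\{k,\ldots,l\}$. For a set $B$ of steps, define

$$c(B)=\sum_{k\in B}c_k,\qquad V(B)=\sum_{[k,l]\subseteq B}v_{kl}.$$

Thus $V(B)$ is the variance that could be removed from one path if the steps in $B$ cost nothing. Glasserman and Staum take the upper convex hull of the points $(c(B),V(B))$ over initial segments $B$. We take it over all $2^m$ subsets.

THEOREM 1. *Suppose every $v_{kl}\ge0$. For each $u\ge0$ there is a largest set $B_u$ maximizing $V(B)-uc(B)$, and these sets decrease with $u$. Let $u_k^*=\sup\{u:k\in B_u\}$. The upper convex hull of the points $(c(B),V(B))$ consists of segments of width $c_k$ and slope $u_k^*$, and*

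$$\Gamma=\Big(\sum_kc_k\sqrt{u_k^*}\Big)^2.\tag{5}$$

*The allocation $n_k\propto\sqrt{u_k^*}$ is optimal in (4), with any zero entries understood as limits.*

The objective (3) has the form of a setup cost in a joint replenishment problem, with each interval of steps acting as a family of items. Glasserman and Staum noticed a relation between their problem and lot sizing. Without monotonicity, the joint cost structures of Federgruen and Zheng (1992) come into play. Given Lemma 1, Theorem 1 follows from standard arguments for submodular functions (Topkis 1978, Fujishige 1980).

Lot sizing also shows how to turn a real allocation into a forest. We use Roundy's (1986) power-of-two rounding in its randomized form (see Teo and Bertsimas 2001). Let

$$\kappa=\frac1{\sqrt2\,\ln2},\qquad \kappa^2=1.04068\ldots,\qquad K_\epsilon=2(1+1/\epsilon)C_m.$$

THEOREM 2. *Let the $v_{kl}$ have any signs, and let $\epsilon>0$. There is an allocation $\mathbf b$ with entries in $\{1,2,4,\ldots\}$ such that $\mathbf c\cdot\mathbf b\le K_\epsilon$ and $(\mathbf c\cdot\mathbf b)\Phi(\mathbf b)\le(1+\epsilon)\kappa^2\Gamma$. Hence for each $C>K_\epsilon$, some stack forest costs at most $C$ and has*

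$$\mathbf{Var}[\hat\mu]\le\frac{(1+\epsilon)\kappa^2\,\Gamma}{C-K_\epsilon}.\tag{6}$$

With $\epsilon=\sqrt{C_m/C}$, the bound is $(1+O(\sqrt{C_m/C}))\kappa^2\Gamma/C$, with an absolute implied constant. Appendix B computes the hull in $O(m^3)$ operations. It also treats negative components, which can arise from mortgage prepayments.

The influences can be estimated in a pilot run. Let $T_l=\sum_{j\ge l}X_j$, and let $T_l^{(k)}$ be the same sum with the inputs after step $k$ redrawn. Then

$$R_{kl}=\mathbf E\big[T_lT_l^{(k)}\big]-\mathbf E\big[T_lT_l^{(k-1)}\big].$$

For fixed $\epsilon$ there are finitely many candidates for $\mathbf b$. An independent, growing pilot of cost $o(C)$ therefore selects a best one with probability tending to one. The resulting estimator is unbiased, and it satisfies $\limsup C\,\mathbf{Var}[\hat\mu]\le(1+\epsilon)\kappa^2\Gamma$ for each fixed problem.

## 4. MINIMAX PERSPECTIVE

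The stack forest is planned in advance and uses only sample averages. We now compare it with algorithms free of both restrictions.

An *algorithm* repeatedly selects a history $(z_1,\ldots,z_{k-1})$ that it has already generated, possibly the empty one, together with a number $z_k\in(0,1)$. It pays $c_k$, stores the extended history, and observes $g_k(z_1,\ldots,z_k)$. It never spends more than $C$. Its choices and its final estimate may be any measurable, randomized functions of what it has seen. This definition covers state-dependent splitting and stopping, missing data estimators, importance sampling, common random numbers, and quasi-Monte Carlo.

Let $\rho=(\rho_{kl})_{k\le l}$ be a nonzero array that is nonnegative and nonincreasing in $l$. Let $\mathcal P(\rho)$ be the class of problems with $R_{kl}\le\rho_{kl}$ for all $k\le l$. Every problem belongs to such a class, and members of the class may have negative variance components. Define

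$$M(C)=\inf_{\text{algorithms}}\ \sup_{\mathcal P(\rho)}\mathbf E[(\hat\mu-\mu)^2].$$

Let $\Gamma(\rho)$ be the convex hull value (5) for the components $\rho_{kl}-\rho_{k,l+1}$, where $\rho_{k,m+1}=0$.

THEOREM 3. *For all $m$, all costs, every such $\rho$, every $\epsilon>0$, and every $C>K_\epsilon$,*

$$\frac{\Gamma(\rho)}C\ \le\ M(C)\ \le\ \frac{(1+\epsilon)\kappa^2\,\Gamma(\rho)}{C-K_\epsilon}.$$

*A single stack forest meets the upper bound throughout $\mathcal P(\rho)$.*

So the convex hull measures the difficulty of the estimation problem itself. The factor $\kappa^2$ came from rounding, and one might hope to remove it with irregular trees or unequal weights. No algorithm can do so in general.

THEOREM 4. *For every $\delta>0$ there are $m$, costs, and $\rho$ such that*

$$M(C)\ge(\kappa^2-\delta)\,\Gamma(\rho)/C\qquad\text{for all }C>0.$$

The proof tracks the entropy of the weights, which can grow only by splitting and only by a limited amount at each split.

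Theorems 3 and 4 concern worst cases. For one particular problem, a well-chosen control variate can do much better than $\Gamma/C$. Among averaging estimators, however, there is also a bound for each individual problem.

THEOREM 5. *Fix a positively dependent problem. Every fixed forest, with fixed nonnegative weights summing to one at each step, has $\mathbf{Var}[\hat\mu]\ge\Phi(\mathbf n)/4$. Consequently, the infimum of cost times variance over stack forests is within a factor $4\kappa^2<4.17$ of the infimum over all such designs.*

## 5. FICTITIOUS CASHFLOWS

Knowledge of the model can be used by replacing the $X_k$ with adapted, square-integrable variables $X_k'$ that have the same sum. Glasserman and Staum call these fictitious cashflows, and they show that martingale differences are the best choice for early stopping. The same holds when paths also split.

COROLLARY 1. *For any fictitious cashflows and any allocation, the objective (3) is at least $\sum_kR_{kk}/n_k$. Equality holds when $\sum_{j\le k}X_j'=\mathbf E[X\mid\mathcal F_k]$ for all $k\ge1$. For that choice,*

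$$\Gamma=\Big(\sum_k\sqrt{c_kR_{kk}}\Big)^2.$$

This is exactly the Neyman formula for stratified sampling. With splitting and ideal fictitious cashflows, the time steps behave as separate strata. With other cashflows, the last sum in (3) is the price of the delay between generating a random input and observing its effect.

## 6. EFFECTIVENESS

Let every step have unit cost. For standard simulation, cost times variance is $m\sigma^2$. By (3), $\Gamma\ge\sigma^2$, so the gain is at most $m$. We show that a gain of this order is possible where monotone allocations gain only a constant.

### 6.1. Periodic Payment Dates

Let $m=qL$ with $q\ge2$, and suppose payments occur at multiples of $L$. Fix $\alpha>1$. Let $v_{kl}=(l-k+1)^{-\alpha}$ when $l$ is a payment date, and $v_{kl}=0$ otherwise. With $S=\sum_{d=1}^Ld^{-\alpha/2}$,

$$q^2S^2\le\Gamma\le\frac{\alpha}{\alpha-1}\,q^2S^2.$$

To see this, let $d_k\in[1,L]$ count the steps from $k$ through the next date. The lower bound follows from $\Phi(\mathbf n)\ge\sum_kd_k^{-\alpha}/n_k$ and the Cauchy–Schwarz inequality. For the upper bound, take $n_k=d_k^{-\alpha/2}$, which costs $qS$. Terms with $l-k<L$ contribute $qS$ to $\Phi$. The others contribute at most $qL^{1-\alpha/2}/(\alpha-1)\le qS/(\alpha-1)$.

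A monotone allocation in either direction costs at least $L\sum_{t<q}n_{tL}$. By Corollary 1, its objective is at least $\sum_{t<q}1/n_{tL}$, even with ideal fictitious cashflows. The product is at least $(q-1)^2L$, the same order as for standard simulation. The gain from combining splitting and stopping is therefore of order $L^{\alpha-1}$ for $\alpha<2$, of order $L/\ln^2L$ for $\alpha=2$, and of order $L$ for $\alpha>2$.

### 6.2. Delta of a Strip of Digital Coupons

Fix $q\ge2$, and simulate a standard Brownian motion $Z$ with step size $1/L$. At each time $t=1,\ldots,q$, pay $\varphi(Z_t)$, where $\varphi$ is the uniform density on $[-L^{-1/2},L^{-1/2}]$. This is a central difference estimator of the delta of a strip of digital coupons.

Let $p_s$ be the heat kernel. By the Itô isometry, $\mathbf E[D_{k,tL}^2]$ is the integral over step $k$ of $\mathbf E[(p_{t-s}'*\varphi)(Z_s)^2]$. By Young's inequality, the integrand is $O(s^{-1/2}(t-s)^{-3/2})$. Also $\mathbf E[\varphi(Z_t)^2]=O(\sqrt L)$. So a step in the last half unit of time before $t$ contributes $O(\sqrt L\,d_k^{-3/2})$, and all earlier steps together contribute $O(1)$.

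The Cauchy–Schwarz inequality gives $\Phi(\mathbf n)\le q\sum_t\sum_{k\le tL}\mathbf E[D_{k,tL}^2]/n_{k,tL}$. The allocation $n_k=d_k^{-3/4}$ thus has cost $O(L^{1/4})$ and objective $O(L^{3/4})$. Hence $\Gamma=O(L)$, the order of standard simulation for a payoff of bounded variance.

In contrast, $R_{LL}$ is of order $\sqrt L$, and a monotone allocation costs at least $Ln_L$. Its cost times variance is at least of order $L^{3/2}$.

### 6.3. The Role of the Genealogy

Let $\mathbf n=(N,2N,N,\ldots,2N,N)$, with $q$ doublings. Suppose the only cashflow is paid at the end, depends only on $U_1$, and has unit variance. The stack forest has variance $1/N$. If the survivors of each cut are instead a simple random sample, the variance is

$$1-\Big(1-\frac1N\Big)\Big(1-\frac1{2N-1}\Big)^q\sim\frac{1+q/2}N\qquad(N\to\infty).$$

Ignoring the genealogy can thus cost a factor proportional to the number of cuts.

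## 7. CONCLUSION

When states can be copied, the monotonicity constraint on allocation among time steps can be dropped. Stopping the newest copies first yields an explicit variance, and for nonnegative components the optimal allocation is again given by a convex hull. Under nonincreasing influence bounds, that hull determines the large-budget minimax error of all simulation algorithms to within $1/(2\ln^22)$, and no smaller constant is valid.

We have counted only the cost of simulated steps. We have also left open the best forest for a single known covariance structure when regression weights of either sign are allowed.

## APPENDIX A: PROOFS

PROOF OF LEMMA 1. Distinct nodes at step $k$ with descendants at step $l$ have distinct descendants at every step in $[k,l]$. This proves the first assertion.

Let $D_{kl}(x)$ denote $D_{kl}$ evaluated on the history of $x$. Since $X_l-\mathbf E[X_l]=\sum_{k\le l}D_{kl}$,

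$$\hat\mu-\mu=\sum_k\ \sum_{x\text{ at step }k}Y(x),\qquad Y(x)=\sum_{l\ge k}W_l(x)D_{kl}(x).$$

Let $y\ne x$ be a node at the same step as $x$ or an earlier one. Then $Y(y)$ does not involve the uniform variable of $x$, while $Y(x)$ has mean zero given all the other uniform variables. So the terms are uncorrelated, which proves (2).

In the stack forest, the grids are totally ordered by inclusion. Rounding down successively to $G_{l-1},\ldots,G_k$ therefore sends $x\in G_l$ to its rounding in the coarsest of $G_k,\ldots,G_l$. That grid has $n_{kl}$ points. At step $k$, then, $W_l$ equals $1/n_{kl}$ on this grid and zero elsewhere. These grids shrink as $l$ increases, so

$$\sum_{x\text{ at step }k}W_l(x)W_j(x)=\frac1{n_{kl}}\qquad(l\le j).$$

Substituting in (2) and using (1) gives the first form of (3). Summation by parts gives the second. ∎

The next two proofs use an integral representation. Let $A_s=\{k:n_k>s\}$. Because $1/n_{kl}=\int_0^\infty\mathbf 1\{[k,l]\not\subseteq A_s\}\,s^{-2}ds$,

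$$\Phi(\mathbf n)=\int_0^\infty\frac{\sigma^2-V(A_s)}{s^2}\,ds,\qquad\mathbf c\cdot\mathbf n=\int_0^\infty c(A_s)\,ds.\tag{7}$$

Both integrands are nonnegative whatever the signs of the $v_{kl}$. Indeed, $\sigma^2-V(B)=\sum_kR_{k,e(k)}$, where $e(k)$ is the least integer at least $k$ that is not in $B$.

PROOF OF THEOREM 1. Each function $B\mapsto\mathbf 1\{[k,l]\subseteq B\}$ is supermodular, and hence so is $V$. Write $f_u(B)=V(B)-uc(B)$. For $u'\ge u$ and any sets $A,B$,

$$f_u(A\cup B)+f_{u'}(A\cap B)\ge f_u(B)+f_{u'}(A)+(u'-u)\,c(A\setminus B).$$

If $A$ maximizes $f_{u'}$ and $B$ maximizes $f_u$, it follows that $A\cup B$ maximizes $f_u$. Taking $u'=u$ shows that $B_u$ exists. Taking $u'>u$ shows that $B_{u'}\subseteq B_u$.

The function $f^*(u)=\max_Bf_u(B)$ is convex and piecewise linear, and it vanishes for large $u$. Its slope is $-c(B_u)$ except at finitely many points. Therefore

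$$f^*(u)=\sum_kc_k(u_k^*-u)^+.$$

Since $f^*(u)$ is the intercept of the supporting line of slope $u$, the hull is as stated. Also $\sigma^2=f^*(0)=\sum_kc_ku_k^*$. By (7), every allocation satisfies

$$\Phi(\mathbf n)+\mathbf c\cdot\mathbf n=\int_0^\infty\frac{\sigma^2-f_{s^2}(A_s)}{s^2}\,ds\ \ge\ \sum_kc_k\int_0^\infty\frac{\min(u_k^*,s^2)}{s^2}\,ds=2\sum_kc_k\sqrt{u_k^*}.$$

For $n_k=\max(\sqrt{u_k^*},\delta)$, we have $A_s=B_{s^2}$ for almost every $s>\delta$, and the integral over $(0,\delta)$ equals $\delta C_m$. So the bound is reached as $\delta\downarrow0$. Finally, minimizing $\Phi(t\mathbf n)+t\,\mathbf c\cdot\mathbf n$ over $t>0$ gives $2\sqrt{(\mathbf c\cdot\mathbf n)\Phi(\mathbf n)}$. The infimum just found is therefore $2\sqrt\Gamma$, and the same allocations are optimal in (4). ∎

PROOF OF THEOREM 2. Take any $\mathbf n>0$, and let $n_k'=\max(n_k,\epsilon\,\mathbf c\cdot\mathbf n/C_m)$. This deletes an initial part of the first integral in (7), so $\Phi(\mathbf n')\le\Phi(\mathbf n)$. Moreover,

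$$\mathbf c\cdot\mathbf n'\le(1+\epsilon)\,\mathbf c\cdot\mathbf n,\qquad\frac{\mathbf c\cdot\mathbf n'}{\min_kn_k'}\le(1+1/\epsilon)C_m.$$

Let $t$ be uniform on $[0,1)$, and define $\psi(y)=2^{\,t+\lfloor\log_2y+1/2-t\rfloor}$. For each $y>0$, the variable $\log_2(\psi(y)/y)$ is uniform on $(-1/2,1/2]$. Hence $\mathbf E[\psi(y)]=\kappa y$ and $\mathbf E[1/\psi(y)]=\kappa/y$.

Put $n_k''=\psi(n_k')$. Since $\psi$ is nondecreasing, $n_{kl}''=\psi(n_{kl}')$. Therefore

$$\mathbf E\Big[\frac{\mathbf c\cdot\mathbf n''}{\mathbf c\cdot\mathbf n'}+\frac{\Phi(\mathbf n'')}{\Phi(\mathbf n')}\Big]=2\kappa.$$

For some $t$, these two positive ratios have sum at most $2\kappa$, and so product at most $\kappa^2$. For that $t$, let $\mathbf b=\mathbf n''/\min_kn_k''$. Its entries lie in $\{1,2,4,\ldots\}$. Rounding changed each entry by a factor of at most $\sqrt2$, so $\mathbf c\cdot\mathbf b\le K_\epsilon$. Furthermore,

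$$(\mathbf c\cdot\mathbf b)\Phi(\mathbf b)\le(1+\epsilon)\kappa^2(\mathbf c\cdot\mathbf n)\Phi(\mathbf n).$$

Only finitely many such $\mathbf b$ cost at most $K_\epsilon$, so we may pass to the infimum over $\mathbf n$. For (6), use the allocation $N\mathbf b$ with $N=\lfloor C/(\mathbf c\cdot\mathbf b)\rfloor$. Its cost lies between $C-K_\epsilon$ and $C$. ∎

In the next lemma and the proofs of Theorems 3 and 4, $v_{kl}$ means $\rho_{kl}-\rho_{k,l+1}$. For a forest $F$ with real weights $w$, let

$$Q_F(w)=\sum_{k\le l}v_{kl}\sum_{x\text{ at step }k}W_l(x)^2.$$

Let $Q(C)$ be the infimum of $Q_F(w)$ over forests of cost at most $C$ and weights summing to one at each step. It is infinite if there are none. The lemma uses the average-case method for lower bounds, which goes back to Bakhvalov (1959).

LEMMA 2. $M(C)\ge Q(C)$.

PROOF. Fix $\delta\in(0,1)$, $\tau>0$, and an integer $J\ge C/(\delta\min_kc_k)$. We draw a problem at random.

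For each $l$, let $\theta_l$ be $N(0,\tau^2)$. For each $k\le l$ and each word $(j_1,\ldots,j_k)\in\{1,\ldots,J\}^k$, let $\xi_l(j_1,\ldots,j_k)$ be $N(0,1)$. All these variables are independent. Obtain $\tilde\xi_l$ from $\xi_l$ by subtracting its average over the last letter. Set

$$g_l(z_1,\ldots,z_l)=\theta_l+\sum_{k\le l}\sqrt{(1-\delta)v_{kl}}\;\tilde\xi_l(\lceil Jz_1\rceil,\ldots,\lceil Jz_k\rceil).$$

For this problem, $\mu=\sum_l\theta_l$, and $D_{kl}$ is the $k$th term of the sum. So $R_{kl}$ is distributed as $(1-\delta)\rho_{kl}J^{-k}$ times a chi-square variable with $J^k-J^{k-1}$ degrees of freedom. The probability $\pi_J$ that the problem lies outside $\mathcal P(\rho)$ therefore tends to zero as $J\to\infty$.

Run any algorithm on this problem, and condition on its internal randomization. The distinct words of the histories it generates form a forest $F$ of cost at most $C$. Each observation is one of finitely many linear functions of a Gaussian vector. The event that a particular list of words is examined is determined by the values of the functions on that list. On that event, conditioning on the algorithm's data is therefore the same as conditioning on those values for a fixed list.

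It follows that $\mu$ is conditionally normal, with variance equal to the least mean square error of a linear estimator on $F$. We bound this error from below.

Within a group of siblings, $\tilde\xi_l$ has covariance matrix $I-J^{-1}\mathbf 1\mathbf 1^\top$. A group has at most $\delta J$ members in $F$, so this matrix is at least $(1-\delta)I$. Different groups are independent, as are different values of $l$. The conditional variance is thus at least

$$s_\tau^2=\min_F\ \inf_w\Big\{\tau^2\sum_l\Big(1-\sum_{x\text{ at step }l}w_x\Big)^2+(1-\delta)^2Q_F(w)\Big\}.$$

The minimum is over the finitely many shapes of forest that cost at most $C$, and $w$ is unrestricted. Note that $s_\tau$ does not depend on $J$.

Let $Z$ be standard normal and let $T>0$. For a normal distribution, the expected loss $\min(\text{error}^2,T)$ is minimized by estimating at the mean. Hence

$$\sup_{\mathcal P(\rho)}\mathbf E[(\hat\mu-\mu)^2]\ge\mathbf E[\min(s_\tau^2Z^2,T)]-T\pi_J.$$

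Letting $J\to\infty$ and then $T\to\infty$ gives $M(C)\ge s_\tau^2$.

If $F$ does not reach step $m$, the expression in braces is at least $\tau^2$. Otherwise, the minimum of $Q_F$ given the $m$ sums of weights is a quadratic form in those sums, and so is continuous. Thus $s_\tau^2\to(1-\delta)^2Q(C)$ as $\tau\to\infty$. Finally, let $\delta\downarrow0$. ∎

PROOF OF THEOREM 3. By Lemma 1, the numbers $W_l(x)$ at step $k$ sum to one and at most $n_{kl}$ of them are nonzero. Their squares therefore sum to at least $1/n_{kl}$. Since $v_{kl}\ge0$,

$$Q_F(w)\ge\sum_{k\le l}\frac{v_{kl}}{n_{kl}}\ge\frac{\Gamma(\rho)}C.$$

Lemma 2 now gives the lower bound.

For the upper bound, let $\phi_1,\ldots,\phi_m$ be orthonormal functions on $(0,1)$ with mean zero. The problem $X_l=\sum_{k\le l}\sqrt{v_{kl}}\,\phi_l(U_k)$ has influences exactly $\rho$. Apply Theorem 2 to it. In the second form of (3), every $R_{kl}$ has a nonnegative coefficient. The same stack forest therefore satisfies (6), with $\Gamma=\Gamma(\rho)$, throughout $\mathcal P(\rho)$. ∎

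PROOF OF THEOREM 4. Let $\eta=m^{-1/2}$ and $r=e^\eta$. Take $c_k=r^{-k}$, and take $\rho_{kl}=r^k$ for all $l\ge k$. Then $v_{km}=r^k$ and the other components vanish. The Cauchy–Schwarz inequality gives $\Gamma(\rho)=m^2$, attained at $n_k=r^k$.

Consider any forest of cost at most $C$ with weights summing to one at each step, and write $W=W_m$. Then $Q_F(w)=\sum_kr^kq_k$, where $q_k$ is the sum of $W(x)^2$ over step $k$.

*Reduction to nonnegative weights.* Start with unit mass above step 1 and pass it down the forest. Divide the mass of each node among its children in proportion to their values of $W^+$. By induction, the mass reaching $x$ is at most $W(x)^+$. Replacing $W$ by this mass does not increase any $q_k$, so we may assume $W\ge0$.

Let $N_k$ be the number of positive values of $W$ at step $k$, and let $H_k=-\sum W\ln W$ be their entropy.

*Effect of one split.* We use the known inequality (see Lin 1991)

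$$-p\ln p-(1-p)\ln(1-p)\le2\ln2\,\sqrt{p(1-p)}.\tag{8}$$

To verify it, put $y=(1-2p)^2$. After division by $\ln2$, the two sides are $1-\sum_{j\ge1}\alpha_jy^j$ and $1-\sum_{j\ge1}\beta_jy^j$, where

$$\alpha_j=\frac1{2j(2j-1)\ln2},\qquad\beta_j=\frac{\binom{2j}j}{4^j(2j-1)}.$$

Both sequences sum to one, and $\beta_j/\alpha_j$ is increasing. So $\alpha_j-\beta_j$ changes sign once, from positive to negative. Since $y^j$ is nonincreasing in $j$, inequality (8) follows.

Now split a weight $\omega$ into $p\omega$ and $(1-p)\omega$. The number of weights rises by one, and the sum of squares falls by $z=2\omega^2p(1-p)$. By (8), the entropy rises by an amount $\Delta H\le\sqrt z/\kappa$. Hence for every $s>0$,

$$2\kappa\,\Delta H\le1/s+sz.$$

*Summing over steps.* The weights at step $k+1$ arise from those at step $k$ by a sequence of such splits. Let $\lambda=\sqrt{C/Q_F(w)}$, and define

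$$a_k=\frac{N_k}{\lambda r^k},\qquad b_k=\lambda r^kq_k,\qquad e_k=a_k+b_k.$$

Then $\sum_ke_k\le2\sqrt{C\,Q_F(w)}$. Taking $s=\lambda r^{k+1/2}$ for the splits between steps $k$ and $k+1$ gives

$$2\kappa(H_{k+1}-H_k)\le r^{1/2}(a_{k+1}+b_k)-r^{-1/2}(a_k+b_{k+1}).$$

Therefore, for $i\le j$,

$$2\kappa(H_j-H_i)\le2\sinh(\eta/2)\sum_{k=i}^je_k+a_j+b_i.\tag{9}$$

By Jensen's inequality, $H_i\le\ln N_i$ and $H_j\ge-\ln q_j$. Thus

$$H_j-H_i\ge(j-i)\eta-\ln(a_ib_j).\tag{10}$$

Let $\gamma=\kappa\eta/\sinh(\eta/2)$, so that $\gamma\le2\kappa<3$. Let $i$ and $j$ be the first and last indices with $e_k\le3$. Since $2\kappa\ln9+6<11$ and $2\sinh(\eta/2)\ge\eta$, inequalities (9) and (10) give

$$\sum_{k=i}^je_k\ge\gamma(j-i)-11/\eta.$$

Every $e_k$ outside $[i,j]$ exceeds $\gamma$. It follows that

$$2\sqrt{C\,Q_F(w)}\ge\gamma(m-1)-11\sqrt m,$$

and this also holds if no $e_k$ is at most 3.

As $m\to\infty$, $\gamma\to2\kappa$. So $C\,Q(C)\ge(\kappa^2-o(1))m^2$ uniformly in $C$, and Lemma 2 completes the proof. ∎

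PROOF OF THEOREM 5. Fix $k$. Write $\nu_l=n_{kl}$, $\sigma_{lj}=\mathbf E[D_{kl}D_{kj}]$, and $t_{lj}=|\ln\nu_l-\ln\nu_j|$. For $s>0$, let

$$\phi_s(l)=\frac{\sqrt{\nu_l}}s\,\mathbf 1\{\nu_l\le s\}.$$

Then $\int_0^\infty\phi_s(l)\phi_s(j)\,ds=e^{-t_{lj}/2}\le1$. Every product $W_l(x)W_j(x)\sigma_{lj}$ is nonnegative, so the contribution of step $k$ to (2) is at least

$$\int_0^\infty\sum_{x\text{ at step }k}\mathbf E\Big[\Big(\sum_l\phi_s(l)W_l(x)D_{kl}\Big)^2\Big]ds.$$

Apply Lemma 1 at the first $l$ with $\nu_l\le s$. It shows that at most $s$ nodes contribute to the sum over $x$. By the Cauchy–Schwarz inequality and $\sum_xW_l(x)=1$, the display is at least

$$\int_0^\infty\mathbf E\Big[\Big(\sum_l\phi_s(l)D_{kl}\Big)^2\Big]\frac{ds}s=\sum_{l,j}\frac{\sigma_{lj}}{\sqrt{\nu_l\nu_j}}\cdot\frac{e^{-t_{lj}}}2.\tag{11}$$

The contribution of step $k$ to $\Phi(\mathbf n)$ is the same double sum with $e^{-t_{lj}/2}$ in place of $e^{-t_{lj}}/2$. The function $2e^{-|t|}-e^{-|t|/2}$ is positive definite, because its Fourier transform is

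$$\frac4{1+\omega^2}-\frac4{1+4\omega^2}\ge0.$$

The matrix $(\sigma_{lj}/\sqrt{\nu_l\nu_j})$ is positive semidefinite. So four times (11) is at least the contribution of step $k$ to $\Phi(\mathbf n)$. Summing over $k$ proves the first assertion. The second follows from Theorem 2 as $\epsilon\downarrow0$. ∎

PROOF OF COROLLARY 1. The influence $R_{kk}$ is the variance of $\mathbf E[X\mid\mathcal F_k]-\mathbf E[X\mid\mathcal F_{k-1}]$. It is therefore the same for all fictitious cashflows. The last sum in (3) is nonnegative. It vanishes for the stated choice, under which $D_{kl}=0$ for $l>k$. The value of $\Gamma$ then follows from the Cauchy–Schwarz inequality. ∎

## APPENDIX B: ALGORITHMS

Both $V$ and $c$ are additive over the maximal intervals of a set. Their values on all intervals can be tabulated in $O(m^2)$ operations.

**Nonnegative components.** For a given slope $u$, set $E(a)=0$ for $a>m$ and compute

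$$E(a)=\max\Big\{E(a+1),\ \max_{a\le e\le m}\big[f_u([a,e])+E(e+2)\big]\Big\}.$$

Breaking ties toward larger cost yields $B_u$ in $O(m^2)$ operations. The hull is then found by the chord method of Eisner and Severance (1976).

*Step 1.* Start with $A=\varnothing$ and $B=[1,m]$.

*Step 2.* Let $u=(V(B)-V(A))/(c(B)-c(A))$, and compute $B_u$.

*Step 3.* If $f_u(B_u)=f_u(A)$, set $u_k^*=u$ for all $k\in B\setminus A$. Otherwise, apply Steps 2 and 3 to the pairs $(A,B_u)$ and $(B_u,B)$.

Each pass either confirms an edge of the hull or finds a new vertex. There are at most $m$ edges, so the total work is $O(m^3)$.

**Components of either sign.** Fix $\theta>0$ and an integer $H$. Consider allocations $n_k=\theta2^{h_k}$ with integers $0\le h_k\le H$. By (7),

$$\Phi(\mathbf n)+\mathbf c\cdot\mathbf n=\frac{\sigma^2}\theta+\theta C_m+\sum_{j=1}^H\gamma_j(\{k:h_k\ge j\}),\qquad\gamma_j(B)=\theta2^{j-1}c(B)-\frac{V(B)}{\theta2^j}.$$

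The minimum of the last sum is $E_1(1,m)$, where $E_j(a,b)=0$ if $a>b$ or $j>H$, and otherwise

$$E_j(a,b)=\min\Big\{E_j(a+1,b),\ \min_{a\le e\le b}\big[\gamma_j([a,e])+E_{j+1}(a,e)+E_j(e+2,b)\big]\Big\}.$$

This takes $O(Hm^3)$ operations.

Take $H\ge\log_2(K_\epsilon/\min_kc_k)$, so that the allocation of Theorem 2 is a candidate. Let $\mathbf b=(2^{h_k})$ be the candidate with the smallest product of cost and variance. It satisfies

$$\Phi(\mathbf b)\ge2^{-H}\sigma^2,\qquad C_m\le\mathbf c\cdot\mathbf b\le2^HC_m,\qquad(\mathbf c\cdot\mathbf b)\Phi(\mathbf b)\le\sigma^2C_m.$$

Its best scale $\theta=\sqrt{\Phi(\mathbf b)/(\mathbf c\cdot\mathbf b)}$ therefore lies between $2^{-H}\sigma/\sqrt{C_m}$ and $\sigma/\sqrt{C_m}$. Search this range on a geometric grid of ratio $e^\delta$, with $0<\delta\le1$. In $O(H^2m^3/\delta)$ operations, this produces a stack forest whose cost times variance is at most $(1+\epsilon)\kappa^2\Gamma\cosh^2\delta$.
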